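# The Price of Depth in Online Multi-Layer Hierarchical Inference under Terminal-Only Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hierarchical inference system, a job climbs through $K$ layers of models until some node accepts its own answer. Errors become known only for jobs that reach the oracle at the top. The existing regret bound for this problem (Zhang et al., 2026) concerns single nodes, grows exponentially with $K$, and has order $T^{K/(K+1)}$ once exploration is paid for. We show that the optimal exponent is $2/3$ for every $K\ge3$, and we determine what depth costs. For node-level regret, an efficient distributed algorithm removes the exponential dependence on depth. For the regret of the whole system, a layer of width $W\ge2$ multiplies the regret by the cube root of $W^2/(4(W-1))$. We give an algorithm that attains this factor without ever exceeding a resource budget, and a lower bound with the same factor for all algorithms.

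## 1 Introduction

Hierarchical inference (HI) lets small models answer easy queries and passes the rest to larger models. Each node sees the confidence of its own prediction and either stops or offloads. Offloading consumes a limited resource, so the routing rule has to be learned under budget constraints.

Zhang et al. (2026) formulated this problem for networks with many layers and many destinations per layer, where only the last layer supplies labels. Their main result, Theorem 4.3, bounds the regret of each node by the second moment of an importance-weighted estimator. Every node explores independently at rate $\lambda$. The resulting guarantee on the feedback probability is $(\lambda/(W+1))^{K-1}$, where $W$ is the largest number of destinations. Over $\Gamma$ jobs, this gives a bound of order
$$\sqrt{\Gamma\,\big((W+1)/\lambda\big)^{K-1}}.$$
Their proof controls the routing distribution before exploration is mixed in. Exploration adds a term of order $\lambda\Gamma$, and balancing the two terms gives $\Gamma^{K/(K+1)}$. Small regret at every node also need not imply small regret for the system.

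In this work we charge for exploration and treat both notions of regret. Let $W_k$ be the width of layer $k$, and define
$$\Lambda=\prod_{k=2}^{K-1}\phi(W_k),\qquad \phi(1)=1,\qquad \phi(W)=\frac{W^2}{4(W-1)}\quad(W\ge2).\tag{1}$$
Thus $\phi(2)=1$, $\phi(3)=9/8$ and $\phi(4)=4/3$. We obtain the following results.

- *Node-level regret without exponential amplification.* We replace the factor $((W+1)/\lambda)^{K-1}$ by $KW/\lambda$. With exploration included, the regret has order $(KW)^{1/3}\Gamma^{2/3}$ for arbitrary job sequences.
- *System-level regret with hard budgets.* The regret against the best joint policy has order $\Lambda^{1/3}\Gamma^{2/3}$. With independent arrivals, the same rate holds for the excess error, and every budget is met with probability one.
- *A matching lower bound.* For every width profile, the regret of any algorithm is at least of order $\Lambda^{1/3}\Gamma^{2/3}$, even with i.i.d. jobs. In particular, a square-root rate is impossible.
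- *An efficient special case.* When confidences are independent across layers, the system-level regret and the running time are polynomial in the size of the network.

## 2 Related Work

**Online Learning under Partial Feedback.** The rate $T^{2/3}$ is classical when information comes only from a costly action (Cesa-Bianchi et al., 2006; Alon et al., 2015). In HI, one visit to the oracle reveals one of exponentially many paths, and the main question is how much it tells us about the others. Hou (2024) obtains a depth-dependent exponent for multi-stage systems in which every job returns its loss. Chen et al. (2021) use a planted subset to prove exponential lower bounds for nonlinear combinatorial bandits, with constants whose dependence on the subset size is unspecified. Our lower bound also plants a structure, and it identifies the base of the exponential.

**Hierarchical Inference (HI).** Two-layer systems are studied by Moothedath et al. (2023), Al-Atat et al. (2024) and Chattopadhyay et al. (2025). Beytur et al. (2024) add a resource constraint. Zhang et al. (2026) is the closest work, and we know of no later bound for their model.

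**Techniques from Earlier Work.**

- Our node-level probe is the one-step deviation used in learning to search (Chang et al., 2015).
- Our system-level estimator modifies the unbiased estimator from lossy population recovery (Dvir et al., 2012; Polyanskiy et al., 2017). That estimator is bounded when at most half of the coordinates are erased, which corresponds to $\phi(2)=1$. Zhang et al. (2026) subtract one baseline from the whole loss. We use one baseline per layer and prove that the resulting factor is optimal for regret.
- The weight update is in the spirit of Catoni (2012).
- The budget argument follows the primal–dual analysis of knapsack problems (Immorlica et al., 2019; Castiglioni et al., 2022).
- Proposition 4.7 uses the decomposition of Even-Dar et al. (2009).

## 3 System Model

We use the model of Zhang et al. (2026), with the model placement taken as given.

**Network Model.** There are $N$ nodes in layers $\mathcal N_1,\dots,\mathcal N_K$, where $K\ge3$ and $\mathcal N_K=\{o\}$ is the oracle. Put $W_k=|\mathcal N_k|$ for $k\ge2$. A job does not choose its entry node, so we set $W_1=1$. Let $W=\max_kW_k$, and let $K_2$ be the number of layers with $W_k=2$.

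**Job Arrivals.** In slot $t=1,\dots,T$, a batch $\mathcal J(t)$ arrives. A job $j$ has an entry node in $\mathcal N_1$ and a type in $\mathcal Y$. We call this pair its *group*, and there are $G=|\mathcal N_1||\mathcal Y|$ groups. The *record* of $j$ consists of:

- a confidence $z_n(j)\in[0,1]$ and an error $b_n(j)\in\{0,1\}$ for each node $n\ne o$;
- a cost $c^j(n,n')\in[0,1]$ for each pair of nodes in consecutive layers.

The oracle never errs. The group and the costs are known on arrival.

**Assumption 3.1 (Bounded Moments).** For all $t$, $\mathbb E|\mathcal J(t)|\le\kappa_1$ and $\mathbb E|\mathcal J(t)|^2\le\kappa_2$, where $\kappa_1^2\le\kappa_2$. The batch and its records are fixed before the algorithm makes its random draws in slot $t$.

Records may otherwise depend arbitrarily on the past, which covers changing model placements. We write $\Gamma=\kappa_1T$.

**Hierarchical Inference Process.** When $j$ visits $n\ne o$, the confidence $z_n(j)$ is observed. The job then either stops and incurs error $b_n(j)$, or moves to a node $n'$ in the next layer, which is charged $c^j(n,n')$.

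**Remark 3.2 (Partial Feedback).** If the job reaches $o$, the errors of the nodes it visited are revealed. Otherwise no error is revealed. The recursion of Zhang et al. (2026) also uses confidences and errors of unvisited nodes. We therefore consider *network-wide feedback* as well, in which all confidences are visible and reaching $o$ reveals all errors. Our algorithms use it only where stated.

**Error and Cost Model.** Let $\Theta\subset[0,1]$ be a grid of $H\ge2$ thresholds. An *expert* at $n\in\mathcal N_k$ is a pair $(\theta,n')\in\Theta\times\mathcal N_{k+1}$. It offloads to $n'$ exactly when $z_n(j)<\theta$.

A *route* from $n_1\in\mathcal N_1$ is a path $n_1,\dots,n_K=o$ with thresholds $\theta_1,\dots,\theta_{K-1}$. Each entry node has $M=H^{K-1}\prod_kW_k$ routes. A *policy* $\mu$ gives each group a distribution over routes. This class contains every assignment of one expert to each node and type.

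Before slot $t$, each node $n\notin\mathcal N_1$ posts a price $q_n(t)\ge0$. The prices along any path sum to at most $\bar q$. The loss of a job, $\mathrm{loss}(j)$, is its error plus its priced costs, so it lies in $[0,F]$ with $F=1+\bar q$. For a job $j$ and a route $r$, put
$$a_k=\mathbb 1\{z_{n_k}(j)<\theta_k\},\qquad \ell_k=(1-a_k)\,b_{n_k}(j)+a_k\,q_{n_{k+1}}\,c^j(n_k,n_{k+1}).$$
The loss of the route is $f(j,r)=\sum_{k<K}\ell_k\prod_{i<k}a_i$. Its average under $\mu$ is $f(j,\mu)$.

**Problem Formulation.** We consider three criteria.

*Node-level regret.* Suppose every node keeps, for each type, a distribution over its experts. Let $f^{n\to e}(j)$ be the expected loss of $j$ when $n$ uses expert $e$ and the other nodes draw from their current distributions. Define
$$R_{n,y}=\max_e\ \mathbb E\sum_j\big[\mathrm{loss}(j)-f^{n\to e}(j)\big].$$
The sum is over jobs of type $y$, restricted to those entering at $n$ if $n\in\mathcal N_1$. Up to scaling, this is the regret of Zhang et al. (2026) plus the cost of exploration; see (7).

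*System-level regret.* Define $R_{\rm sys}=\max_\mu\mathbb E\sum_j[\mathrm{loss}(j)-f(j,\mu)]$, with the sum over all jobs.

*Excess error under budgets.* Let $C_n(t)$ be the cost charged to $n$ in slot $t$, and let $\gamma_n>0$ be its budget per slot. A policy is *feasible* if $\mathbb E C^\mu_n(t)\le\gamma_n$ for all $n$ and $t$. Capping $\gamma_n$ at $\kappa_1$ does not change feasibility, so we assume $\gamma_n\le\kappa_1$. Let $\mathrm{Err}$ be the algorithm's total error, and let $\mathrm{OPT}$ be the infimum of the expected total error over feasible policies.

## 4 Methodology

### 4.1 Resource Prices

For the budgeted problem, set $\bar q=\kappa_1/\min_n\gamma_n$, $v=\sqrt{2N\kappa_2T}/\bar q$ and $q(1)=0$. Update
$$q(t+1)=\Pi\Big(q(t)+\frac{C(t)-\gamma}{v}\Big),\tag{2}$$
where $\Pi$ is the Euclidean projection onto $\{q\ge0:\sum_nq_n\le\bar q\}$. Thus $vq(t)$ is a vector of virtual queues with a cap. In addition, node $n$ refuses any job that would take its cumulative cost above $\gamma_nT$. A refused job stops at the sender.

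The regret bounds below concern runs without refusals. They hold for any prices allowed in Section 3.

### 4.2 Routing with Coordinated Probes

Our algorithms are built from *agents*. Agent $i$ is responsible for a subset $\mathcal J_i(t)$ of the jobs. It keeps a distribution $w_i(t)$, initially uniform, on a finite set $\mathcal E_i$. Each slot proceeds as follows.

1. The entry node marks each job as a *probe*, independently with probability $\lambda$.
2. An unmarked job is routed by independent draws from the agents' distributions. A probe is forwarded all the way to the oracle.
3. Each probe $j\in\mathcal J_i(t)$ yields estimates $\hat h_i(j,e)$ of target losses $h_i(j,e)\in[0,F]$. The targets are determined by the past and the current batch.
4. At the end of the slot, agent $i$ computes
$$\hat L_{i,t}(e)=\frac1\lambda\sum_{\text{probes }j\in\mathcal J_i(t)}\hat h_i(j,e),\qquad w_i(t+1,e)\propto w_i(t,e)\big(1-\eta\hat L_{i,t}(e)+\eta^2\hat L_{i,t}(e)^2\big).\tag{3}$$

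All draws are independent across the jobs of a slot. One coin decides exploration for the whole path, so feedback arrives with probability at least $\lambda$ at any depth.

Call the estimates *$\sigma^2$-bounded* if, given the past, the batch, and that $j$ is a probe,
$$\mathbb E\,\hat h_i(j,e)=h_i(j,e)\quad\text{and}\quad\mathbb E\,\hat h_i(j,e)^2\le\sigma^2F^2\qquad\text{for all }e.$$
For a stopping time $S\le T$, let
$$\tilde R_i=\max_e\ \mathbb E\sum_{t\le S}\sum_{j\in\mathcal J_i(t)}\big[\langle w_i(t),h_i(j,\cdot)\rangle-h_i(j,e)\big].$$

**Lemma 4.1 (Learning from Probes).** Let $\mathcal I$ be a set of agents with disjoint job sets, $\sigma^2$-bounded estimates, and $\sum_{i\in\mathcal I}\ln|\mathcal E_i|\le D$. For all $\eta>0$ and $\lambda\in(0,1]$,
$$\sum_{i\in\mathcal I}\tilde R_i\le\frac D\eta+2\eta F^2\Big(\frac{\sigma^2\Gamma}\lambda+\kappa_2T\Big).\tag{4}$$
If $\lambda=\min\{1,(D\sigma^2/\Gamma)^{1/3}\}$ and $\eta$ minimizes the right side of (4), then
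$$\sum_{i\in\mathcal I}\tilde R_i+\lambda F\Gamma\le\mathcal B(D,\sigma^2):=4F(D\sigma^2)^{1/3}\Gamma^{2/3}+3F\sqrt{D\kappa_2T}.$$

The proof is in Appendix A.1. Whenever a bound is written as $\mathcal B(D,\sigma^2)$, the parameters are tuned in this way.

### 4.3 Variance-Reduced Loss Estimation

**Node-Probe.** The agents are the pairs $(n,y)$ with $n\ne o$. Each uses the experts of $n$ and the jobs that appear in $R_{n,y}$. Under the current distributions, and without probing, define:

- $P_n(j)$, the probability that $j$ reaches $n$;
- $f_n(j,e)$, the expected loss from $n$ onward when $n$ uses $e$;
- $\bar f_n(j)=\langle w_{n,y},f_n(j,\cdot)\rangle$, with $\bar f_o=0$.

The target is $h_{n,y}(j,e)=P_n(j)f_n(j,e)$.

A probe draws a layer $k^\star$ uniformly from $\{1,\dots,K-1\}$. Each node $u_k$ that it visits draws an expert and forwards the probe to that expert's destination, ignoring the threshold. The exception is layer $k^\star$, where the destination is drawn uniformly. For $n\in\mathcal N_k$ and $e=(\theta,n')$, set
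$$\hat h_{n,y}(j,e)=(K-1)W_{k+1}\,\mathbb 1\{k^\star=k,\ u_k=n,\ u_{k+1}=n'\}\sum_{m=k}^{K-1}\ell_m\prod_{i<m}a_i.\tag{5}$$
Here $a_i$ and $\ell_m$ refer to the path $u$ with the drawn thresholds, except that layer $k$ uses $\theta$. Only visited nodes take part, and each spends $O(HW)$ time per job.

**Route-Probe.** The agents are the groups. Each runs at its entry node, chooses among the $M$ routes, and attaches its choice to the job. The target is $f(j,r)$.

A probe visits an independent uniform node $u_k$ in each layer $k\ge2$. It will usually share only some of its nodes with a given route, and the estimator uses these partial matches. For a route $r$ with nodes $n_k$, put $I_k=\mathbb 1\{u_k=n_k\}$ and
$$\hat a_k=\beta_k+W_kI_k(a_k-\beta_k),\qquad \beta_k=\begin{cases}\dfrac{W_k}{2(W_k-1)},&W_k\ge2,\\[2mm] 1,&W_k=1.\end{cases}$$
This baseline makes the second moment of $\hat a_k$ the same for $a_k=0$ and $a_k=1$. The estimate is
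$$\hat f(j,r)=\sum_{k<K}W_kI_k(1-a_k)\,b_{n_k}(j)\prod_{i<k}\hat a_i+\sum_{k<K}q_{n_{k+1}}c^j(n_k,n_{k+1})\prod_{i\le k}\hat a_i.\tag{6}$$
It needs the confidence and error of $n_k$ only when $I_k=1$.

**Lemma 4.2 (Reduced Variance).** The estimates (5) are $KW$-bounded. The estimates (6) are $\Lambda^+$-bounded, where $\Lambda^+=(37+4K_2)\Lambda$.

The proof is in Appendix A.2. Plain importance weighting of paths would give $\prod_kW_k$ in place of $\Lambda^+$.

### 4.4 Theoretical Guarantees

**Theorem 4.3 (Regret Bound).** Suppose Assumption 3.1 holds.

(a) For every node $n\ne o$, type $y$, $\eta>0$ and $\lambda\in(0,1]$, Node-Probe satisfies
$$R_{n,y}\le\frac{\ln(HW)}\eta+2\eta F^2\Big(\frac{KW\Gamma}\lambda+\kappa_2T\Big)+\lambda F\Gamma.$$
With tuned parameters, $R_{n,y}\le\mathcal B(\ln(HW),KW)$ for all $n$ and $y$ simultaneously.

(b) Route-Probe satisfies
$$R_{\rm sys}\le\mathcal B(G\ln M,\Lambda^+)=4F(G\Lambda^+\ln M)^{1/3}\Gamma^{2/3}+3F\sqrt{\kappa_2TG\ln M}.$$
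Under network-wide feedback, $\Lambda^+$ can be replaced by $1$.

**System-level optimality.** The prices of Section 4.1 turn part (b) into a guarantee for the constrained problem.

**Corollary 4.4 (Near-Optimality with Hard Budgets).** Suppose also that the batches, with their records, are independent of one another and of the algorithm's randomness. They need not be identically distributed. Then Route-Probe, with the prices and refusals of Section 4.1, satisfies $\sum_tC_n(t)\le\gamma_nT$ for every $n$ with probability one, and
$$\mathbb E[\mathrm{Err}]-\mathrm{OPT}\le\mathcal B(G\ln M,\Lambda^+)+F\sqrt{2N\kappa_2T}.$$

The next theorem applies to all algorithms. They may be centralized, and they may use everything observed so far, including earlier confidences of the current job.

**Theorem 4.5 (Lower Bound).** Fix $K\ge3$, any widths, and any grid with two positive thresholds. Let $T\ge G\prod_k(2W_k-1)$. Take one job per slot, unit costs, $\gamma_o=1/2$, and $\gamma_n=1$ for the intermediate nodes. For every algorithm, there is an i.i.d. job distribution such that
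$$\big(\mathbb E[\mathrm{Err}]-\mathrm{OPT}\big)+\Big(\mathbb E\sum_tC_o(t)-\gamma_oT\Big)\ge\frac1{25}(G\Lambda)^{1/3}T^{2/3}.$$
The same lower bound holds for $R_{\rm sys}$ under the constant prices $q_o=1$ and $q_n=0$ for $n\ne o$. Under network-wide feedback, both statements hold for $T\ge G$ with $\Lambda$ replaced by $1$.

In these instances $F\le3$. For large $T$, the upper and lower bounds therefore differ by a factor $O(((1+K_2)\ln M)^{1/3})$. They agree on the exponent of $T$, the dependence on $G$, and the base of the exponential in the depth. In particular, with constant width, the optimal coefficient of $T^{2/3}$ is polynomial in $K$ if and only if $W\le2$.

The exponent in Theorem 4.3(a) is also optimal, already for a three-node chain; see the end of Appendix A.5.

**Remark 4.6 (Relation to the Earlier Guarantees).** Corollary 4.4 of Zhang et al. (2026) and their $O(v)$ queue bound, used with $v=\sqrt T$ and constant $\lambda$, would make both terms in Theorem 4.5 $O(\sqrt T)$. They therefore cannot both hold for the policy that is actually executed. The proof of that corollary also bounds system regret by the sum of node regrets. This fails in general: for Node-Probe on a deep network of width three, Theorems 4.3(a) and 4.5 separate the two quantities by a factor exponential in $K$.

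The lower bound relies on dependence between layers. Without it, a variant of Node-Probe is enough.

**Proposition 4.7 (Independent Confidences).** Suppose the jobs are i.i.d. and independent of the batch sizes and of the algorithm's randomness. Suppose also that, given the type:

- the record is independent of the entry node;
- for each $k$, the confidences in layers below $k$ are independent of the confidences, errors and outgoing costs in layers $k$ and above.

Then a distributed algorithm that spends $O(HW)$ time per job at each visited node achieves
$$R_{\rm sys}\le(K-1)\,\mathcal B\big(G\ln(HW),\,KW^2\big).$$
Corollary 4.4 holds for this algorithm with this bound in place of $\mathcal B(G\ln M,\Lambda^+)$.

## 5 Conclusion

With terminal-only feedback, the optimal regret exponent is $2/3$ at every depth $K\ge3$. Depth has only a polynomial effect on node-level regret. Its exponential effect on system-level regret is $\Lambda^{1/3}$, with or without hard budgets.

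We have not removed the factor $((1+K_2)\ln M)^{1/3}$ between the bounds, and we do not claim optimal dependence on small budgets. Route-Probe stores one weight per route, so it is efficient only for bounded depth. Learning the model placement jointly with the routing also remains open.

## References

- G. Al-Atat, P. Datta, S. Moharir, J. P. Champati. Regret bounds for online learning for hierarchical inference. MobiHoc, 2024.
- N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: Beyond bandits. COLT, 2015.
- H. B. Beytur, A. G. Aydin, G. de Veciana, H. Vikalo. Optimization of offloading policies for accuracy-delay tradeoffs in hierarchical inference. INFOCOM, 2024.
- M. Castiglioni, A. Celli, C. Kroer. Online learning with knapsacks: The best of both worlds. ICML, 2022.
- O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. Ann. Inst. H. Poincaré Probab. Statist., 2012.
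- N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. Math. Oper. Res., 2006.
- K.-W. Chang, A. Krishnamurthy, A. Agarwal, H. Daumé III, J. Langford. Learning to search better than your teacher. ICML, 2015.
- S. Chattopadhyay, V. Sutar, J. P. Champati, S. Moharir. Low-regret and low-complexity learning for hierarchical inference. arXiv:2508.08985, 2025.
- X. Chen, Y. Han, Y. Wang. Adversarial combinatorial bandits with general non-linear reward functions. arXiv:2101.01301, 2021.
- Z. Dvir, A. Rao, A. Wigderson, A. Yehudayoff. Restriction access. ITCS, 2012.
- E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. Math. Oper. Res., 2009.
- I-H. Hou. Distributed no-regret learning for multi-stage systems with end-to-end bandit feedback. arXiv:2404.04509, 2024.
- N. Immorlica, K. A. Sankararaman, R. Schapire, A. Slivkins. Adversarial bandits with knapsacks. FOCS, 2019.
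- V. N. Moothedath, J. P. Champati, J. Gross. Online algorithms for hierarchical inference in deep learning applications at the edge. arXiv:2304.00891, 2023.
- Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.
- H. Zhang, S. Cha, H. B. Beytur, K. S. Chan, G. de Veciana, H. Vikalo. Online learning for multi-layer hierarchical inference under partial and policy-dependent feedback. arXiv:2603.04247, 2026.

## Appendix A: Theoretical Analysis

### A.1 Proof of Lemma 4.1

**Step 1: A pathwise inequality.** For every real $x$, we have $1-x+x^2>0$ and
$$\ln(1-x+x^2)\ge-x-x^2.$$
For $x\ge-1$, this follows from $e^{-x}\le1-x+x^2$. For $x<-1$, the left side is positive and the right side is negative.

Fix an agent and drop its index. Let $Z$ be the total unnormalized weight after slot $S$, starting from total weight one. Since $\ln(1+x)\le x$,
$$\ln Z\le\sum_{t\le S}\big(-\eta\langle w(t),\hat L_t\rangle+\eta^2\langle w(t),\hat L_t^2\rangle\big).$$
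Keeping only the weight of $e$ gives
$$\ln Z\ge-\ln|\mathcal E|-\sum_{t\le S}\big(\eta\hat L_t(e)+\eta^2\hat L_t(e)^2\big).$$
Hence
$$\sum_{t\le S}\big(\langle w(t),\hat L_t\rangle-\hat L_t(e)\big)\le\frac{\ln|\mathcal E|}\eta+\eta\sum_{t\le S}\big(\langle w(t),\hat L_t^2\rangle+\hat L_t(e)^2\big).$$

**Step 2: Expectations.** Condition on the past and the batch of slot $t$. These determine $w_i(t)$ and the event $\{t\le S\}$. Write $A_i=|\mathcal J_i(t)|$. Then $\hat L_{i,t}(e)$ is a sum of $A_i$ independent terms, with means $h_i(j,e)\in[0,F]$ and second moments at most $\sigma^2F^2/\lambda$. Its conditional second moment is therefore at most $F^2(A_i\sigma^2/\lambda+A_i^2)$.

The job sets are disjoint, so $\sum_iA_i\le|\mathcal J(t)|$ and $\sum_iA_i^2\le|\mathcal J(t)|^2$. Taking expectations in Step 1 and summing over $i\in\mathcal I$ proves (4).

**Step 3: Tuning.** For the best $\eta$, the right side of (4) is at most
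$$F\sqrt{8D\sigma^2\Gamma/\lambda}+F\sqrt{8D\kappa_2T}.$$
If $\lambda<1$, the first term plus $\lambda F\Gamma$ equals $(\sqrt8+1)F(D\sigma^2)^{1/3}\Gamma^{2/3}$, and the claim follows. If $\lambda=1$, then $D\sigma^2\ge\Gamma$, and the trivial bound $\sum_i\tilde R_i\le F\Gamma$ suffices. ∎

### A.2 Proof of Lemma 4.2

**Step 1: Node-Probe.** We may suppose that all nodes draw their experts in advance. The event that $k^\star=k$ and the uniform destination is $n'$ has probability $1/((K-1)W_{k+1})$, and it is independent of these draws. On this event, (5) equals $(K-1)W_{k+1}$ times
$$\Big(\mathbb 1\{u_k=n\}\prod_{i<k}a_i\Big)\Big(\sum_{m\ge k}\ell_m\prod_{k\le i<m}a_i\Big),$$
where the second factor is evaluated on the path that starts $n,n'$. The first factor depends on draws below layer $k$ and has mean $P_n(j)$. The second depends on draws above layer $k$ and has mean $f_n(j,e)$. Their product lies in $[0,F]$. So (5) is unbiased, and its second moment is at most $(K-1)W_{k+1}F^2$.

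**Step 2: One layer of Route-Probe.** The $I_k$ are independent Bernoulli variables with means $1/W_k$. Thus $\mathbb E[W_kI_k]=1$ and $\mathbb E\hat a_k=a_k$. Each term of (6) is a product of factors from distinct layers, so (6) is unbiased.

Write $\phi_k=\phi(W_k)$. Since $\operatorname{Var}(W_kI_k)=W_k-1$,
$$\mathbb E\hat a_k^2=a_k^2+(W_k-1)(a_k-\beta_k)^2.$$
For $W_k\ge2$, this equals $\phi_k$ when $a_k=0$. When $a_k=1$, it equals $1+\frac{(W_k-2)^2}{4(W_k-1)}=\phi_k$. For $W_k=1$, it is at most $1$. By Minkowski's inequality, the second sum in (6) has $L^2$ norm at most $\bar q\sqrt\Lambda$.

**Step 3: The error term.** The first sum in (6) is $X_1$, where $X_K=0$ and
$$X_k=W_kI_k(1-a_k)b_{n_k}(j)+\hat a_kX_{k+1}.$$
Here $X_{k+1}$ is independent of $I_k$, and its mean lies in $[0,1]$. Let $V_k=\max\{1,\mathbb EX_k^2\}$.

If $W_k=1$, then $X_k$ is $b_{n_k}(j)$ or $X_{k+1}$ according to the value of $a_k$. Hence $V_k\le V_{k+1}$.

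Suppose $W_k\ge2$. The first summand of $X_k$ is nonzero only if $I_k=1$ and $a_k=0$, and then $\hat a_k=\beta_k(1-W_k)<0$. The cross term in $\mathbb EX_k^2$ is therefore nonpositive. Since $W_k\le4\phi_k$,
$$V_k\le W_k+\phi_kV_{k+1}\le\phi_k(4+V_{k+1}).$$

Unrolling the recursion gives
$$V_1\le\Lambda+4\sum_{k:\,W_k\ge2}\ \prod_{i\le k}\phi_i.$$
Each layer of width two contributes at most $\Lambda$ to the sum. Layers of width at least three have $\phi_k\ge9/8$, so together they contribute at most $\Lambda\sum_{m\ge0}(8/9)^m=9\Lambda$. Hence $V_1\le\Lambda^+$, and
$$\|\hat f(j,r)\|_2\le\sqrt{\Lambda^+}+\bar q\sqrt\Lambda\le F\sqrt{\Lambda^+}.\qquad∎$$

### A.3 Proof of Theorem 4.3

Let $\bar f(j)$ be the expected loss of $j$ if it is not a probe. Given the past and the batch, $\mathbb E\,\mathrm{loss}(j)\le\bar f(j)+\lambda F$.

For (a), the expert at $n$ affects only the loss incurred after the job reaches $n$. Therefore
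$$\bar f(j)-f^{n\to e}(j)=P_n(j)\big(\bar f_n(j)-f_n(j,e)\big)=\langle w_{n,y},h_{n,y}(j,\cdot)\rangle-h_{n,y}(j,e).\tag{7}$$
So $R_{n,y}\le\tilde R_{n,y}+\lambda F\Gamma$. Apply Lemmas 4.1 and 4.2 to this single agent, with $S=T$.

For (b), a job in group $g$ has $\bar f(j)=\langle w_g,f(j,\cdot)\rangle$, and $f(j,\mu)$ is a fixed average over routes. So $R_{\rm sys}\le\sum_g\tilde R_g+\lambda F\Gamma$. The groups have disjoint job sets, and the lemmas apply with $D=G\ln M$. Under network-wide feedback, a probe reveals $f(j,r)$ for every $r$, so we may take $\sigma^2=1$.

The same proof applies when all sums end at a stopping time $S\le T$. ∎

### A.4 Proof of Corollary 4.4

The refusal rule enforces the budgets, so it remains to bound the error.

**Step 1: The run without refusals.** Run the algorithm without refusals on the same batches and random draws. In this proof, $\mathrm{Err}(t)$, $C(t)$ and $q(t)$ refer to that run. Let $S$ be the first slot at whose end some node's cumulative cost exceeds $\gamma_nT$. Put $S=T$ if there is no such slot.

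The two runs agree before slot $S$, and every job contributes at most one error. Moreover,
$$\mathbb E|\mathcal J(S)|\le\Big(\sum_t\mathbb E|\mathcal J(t)|^2\Big)^{1/2}\le\sqrt{\kappa_2T},$$
and $\{S<t\}$ is independent of $\mathcal J(t)$. Thus the actual error satisfies
$$\mathbb E[\mathrm{Err}]\le\mathbb E\sum_{t\le S}\mathrm{Err}(t)+\kappa_1\mathbb E[T-S]+\sqrt{\kappa_2T}.\tag{8}$$

**Step 2: The prices.** Let $\Delta(t)=C(t)-\gamma$. Since $0\le C_n(t)\le|\mathcal J(t)|$ and $\gamma_n^2\le\kappa_2$, we have $\mathbb E\|\Delta(t)\|^2\le2N\kappa_2$. Projection does not increase distances. Expanding $\|q(t+1)-q^*\|^2$ and summing gives, for every $q^*$ in the price set,
$$\sum_{t\le S}\langle q(t),\Delta(t)\rangle\ge\sum_{t\le S}\langle q^*,\Delta(t)\rangle-\frac{v\bar q^2}2-\frac1{2v}\sum_{t\le S}\|\Delta(t)\|^2.$$

If node $n$ exceeds its budget in slot $S$, take $q^*_n=\kappa_1/\gamma_n$ and set the other coordinates to zero. If no node does, take $q^*=0$. In both cases, the first sum on the right is at least $\kappa_1(T-S)$. By the choice of $v$,
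$$\mathbb E\sum_{t\le S}\langle q(t),\Delta(t)\rangle\ge\kappa_1\mathbb E[T-S]-\bar q\sqrt{2N\kappa_2T}.\tag{9}$$

**Step 3: Comparison with a feasible policy.** The total loss in slot $t$ is $\mathrm{Err}(t)+\langle q(t),C(t)\rangle$. For a feasible $\mu$, independence of the batches gives
$$\mathbb E\big[\mathbb 1\{t\le S\}\langle q(t),C^\mu(t)-\gamma\rangle\big]\le0.$$
Theorem 4.3(b), stopped at $S$, now yields
$$\mathbb E\sum_{t\le S}\big[\mathrm{Err}(t)+\langle q(t),\Delta(t)\rangle\big]\le\mathbb E\sum_{t\le T}\mathrm{Err}^\mu(t)+\mathcal B(G\ln M,\Lambda^+).$$
Combine this with (8) and (9), and take the infimum over $\mu$. ∎

### A.5 Proof of Theorem 4.5

Let $0<\theta'<\theta''$ belong to the grid. Products in this proof run over $2\le k\le K-2$. Define
$$\tau_k=2\beta_k-1=\frac1{\max\{1,W_k-1\}},\qquad\beta=\prod_k\beta_k,\qquad\psi=\frac1{W_{K-1}}\prod_k\tau_k.$$
Direct calculation gives
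$$\frac1{W_k}+\Big(1-\frac1{W_k}\Big)\tau_k^2=\tau_k,\qquad\frac{\beta_k^2}{\tau_k}=\phi(W_k),\qquad\frac1{\beta_k\tau_k}\le2W_k-1.\tag{10}$$
Since $W_{K-1}\ge\phi(W_{K-1})$, we have $\beta^2/\psi\ge\Lambda$. The condition on $T$ ensures that
$$\epsilon:=\frac14\Big(\frac G{\beta\psi T}\Big)^{1/3}\le\frac14.$$

**Step 1: The instances.** Independently for each group $g$, draw a uniform hidden path $\omega^g\in\mathcal N_2\times\dots\times\mathcal N_{K-1}$ and an independent uniform $\xi^g\in\{-1,0,1\}$. Each job has a uniform group. We omit the superscript $g$ when it is clear.

With probability $1/2$, the job is *hard*: every non-oracle node has confidence $0$ and error $1$. Otherwise it is *regular*, and its record is drawn as follows.

- Each node $n$ in a layer $2\le k\le K-2$ is *sure* ($x_n=1$) independently with probability $1-\beta_k$. In all other cases $x_n=0$.
- Sure nodes have confidence $\theta''$ and error $0$. Nodes in layer $K-1$ have confidence $1$. The remaining nodes have confidence $\theta'$.
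- Given $x$, the errors of nodes that are not sure are independent fair coins, with one exception. Node $\omega_{K-1}$ errs with probability $\frac12-\epsilon\xi\chi$, where $\chi=\prod_k(-1)^{x_{\omega_k}}$.

Note that $\mathbb E(-1)^{x_n}=\tau_k$ for $n\in\mathcal N_k$ and $2\le k\le K-2$.

**Step 2: The comparator.** Let $\mu$ follow $\omega$. It uses threshold $\theta''$ in layers up to $K-3$ and $\theta'$ in layer $K-1$. In layer $K-2$, it uses $\theta''$ if $\xi=1$ and $\theta'$ otherwise.

Exactly the hard jobs reach the oracle. So $\mu$ is feasible and $\mathbb E\sum_tC^\mu_o(t)=T/2$. A regular job stops without error at its first sure node, and with probability $\beta$ it meets none. Its expected error is therefore $\beta(\frac12-\epsilon\mathbb 1\{\xi=1\})$.

Both quantities in the theorem are at least
$$\mathcal R=\mathbb E\Big[\mathrm{Err}+\sum_tC_o(t)\Big]-\mathbb E[\mathrm{Err}^\mu]-\frac T2.$$
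It suffices to bound the average of $\mathcal R$ over the hidden parameters. By conditioning on its random seed, we may assume that the algorithm is deterministic. Every hard job contributes exactly $1$ to the first expectation, and these contributions cancel $T/2$.

**Step 3: The loss on a regular job.** Fix the history before slot $t$ and a group $g$. Consider the walk that a regular job of group $g$ would take if it met no sure node. If this walk stops early, extend it in a fixed way to a full path $u$.

With probability $\beta$, no node of $u$ is sure, and the job then takes this walk. Conditional on that event, the mean of $\chi$ is $\prod_{k:u_k\ne\omega_k}\tau_k$. Define
$$m_{t,g}=\mathbb 1\{\text{the walk stops at }\omega_{K-1}\}\prod_{k:\,u_k\ne\omega_k}\tau_k\in[0,1].$$
This is a function of the history and $\omega^g$ only.

Let $Y$ be the job's error plus one half of the indicator that it reaches the oracle. On the event above, the conditional mean of $Y$ is $\frac12-\epsilon\xi m_{t,g}$, wherever the walk ends. Since $Y\ge0$ always, the mean of $Y$ is at least $\beta(\frac12-\epsilon\xi m_{t,g})$.

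Let $\nu_g$ be the expected number of regular jobs of group $g$ that reach the oracle, averaged over the parameters. A slot contains a regular job of group $g$ with probability $1/(2G)$. Hence the average of $\mathcal R$ is at least
$$\sum_g\bigg[\frac{\nu_g}2+\frac{\beta\epsilon}{2G}\sum_{t=1}^T\Big(\frac13-\mathbb E[\xi^gm_{t,g}]\Big)\bigg].\tag{11}$$

**Step 4: The information in one oracle visit.** Fix $g$ and the parameters of the other groups. Let $P_{\omega,\xi}$ be the law of all observations. For $\xi=0$, this law does not depend on $\omega$, and we call it $P_0$.

Only one kind of observation has a conditional law that differs between $P_0$ and $P_{\omega,\xi}$. It is the error of $\omega_{K-1}$ on a regular job of group $g$ that reaches the oracle through that node. Let $u$ now denote the path of such a job.

The path is determined by observed values, so the unvisited $x_n$ keep their independent prior laws. Given all preceding observations, the error is Bernoulli with mean $\frac12-\epsilon\xi\bar\chi$, where
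$$\bar\chi=\prod_{k:\,u_k=\omega_k}(-1)^{x_{u_k}}\prod_{k:\,u_k\ne\omega_k}\tau_k.$$
For $|s|\le1/4$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12-s)\big)=-\tfrac12\ln(1-4s^2)\le\tfrac83s^2.$$
The chain rule therefore gives
$$\mathrm{KL}(P_0\|P_{\omega,\pm1})\le\frac83\epsilon^2\,\mathbb E_0\sum\mathbb 1\{u_{K-1}=\omega_{K-1}\}\prod_{k:\,u_k\ne\omega_k}\tau_k^2,$$
where the sum is over the regular jobs of group $g$ that reach the oracle.

For every fixed $u$, the first identity in (10) shows that the summand has average exactly $\psi$ over $\omega$. Now average over the other groups' parameters as well. Since $\xi^g=0$ has probability $1/3$, the expected number of summands is at most $3\nu_g$. The average divergence is thus at most $8\epsilon^2\psi\nu_g$.

Compare each of $P_{\omega,1}$ and $P_{\omega,-1}$ with $P_0$. Pinsker's and Jensen's inequalities give
$$\mathbb E[\xi^gm_{t,g}]=\frac13\,\mathbb E\big[\mathbb E_{\omega,1}m_{t,g}-\mathbb E_{\omega,-1}m_{t,g}\big]\le\frac23\sqrt{4\epsilon^2\psi\nu_g}=\frac43\epsilon\sqrt{\psi\nu_g}.$$

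**Step 5: Optimization.** Use the inequality $\nu/2-b\sqrt\nu\ge-b^2/2$. The term for group $g$ in (11) is at least
$$\frac{\nu_g}2+\frac{\beta\epsilon T}{6G}-\frac{2\beta\epsilon^2T}{3G}\sqrt{\psi\nu_g}\ \ge\ \frac{\beta\epsilon T}{6G}\Big(1-\frac{4\beta\psi\epsilon^3T}{3G}\Big)=\frac{47}{48}\cdot\frac{\beta\epsilon T}{6G}.$$
Summing over the groups gives
$$\frac{47}{1152}\Big(\frac{G\beta^2}\psi\Big)^{1/3}T^{2/3}\ge\frac1{25}(G\Lambda)^{1/3}T^{2/3}.$$

For network-wide feedback, fix $\omega$ and make no node sure. Confidences then carry no information about $\xi$, and each oracle visit by a regular job contributes at most $\frac83\epsilon^2$ to the divergence. The same proof applies with $\beta=\psi=1$. ∎

**The node-level exponent.** Take a three-node chain, one type, and the constant prices of the theorem. Every route has loss $1$ on a hard job. Every expert at the middle node stops a regular job. Hence $f^{n\to e}(j)$ for the entry node $n$ does not depend on the middle node's distribution, and $R_{n,y}=R_{\rm sys}\ge T^{2/3}/25$ on some instance.

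### A.6 Proof of Proposition 4.7

**Step 1: The algorithm.** Use the agents of Node-Probe with the unweighted targets $h_{n,y}(j,e)=f_n(j,e)$. A probe now chooses a uniform destination in every layer $k\le k^\star$, and it follows the drawn experts afterwards. Replace (5) by
$$(K-1)W_kW_{k+1}\,\mathbb 1\{k^\star=k,\ u_k=n,\ u_{k+1}=n'\}\sum_{m\ge k}\ell_m\prod_{k\le i<m}a_i.$$
The indicator has probability $1/((K-1)W_kW_{k+1})$ and is independent of the experts drawn above layer $k$. As in Appendix A.2, these estimates are $KW^2$-bounded.

**Step 2: Decomposition by layers.** Let a route $r$ have nodes $n_k$ and experts $e_k=(\theta_k,n_{k+1})$. Since $f_{n_k}(j,e_k)=\ell_k+a_k\bar f_{n_{k+1}}(j)$, telescoping gives
$$\bar f(j)-f(j,r)=\sum_{k<K}\Big(\prod_{i<k}a_i\Big)\big(\bar f_{n_k}(j)-f_{n_k}(j,e_k)\big).\tag{12}$$
Draw $r$ from $\mu$, sum over the jobs in slots $t\le S$, and take expectations. The term $k=1$ is at most $\sum_{n\in\mathcal N_1}\sum_y\tilde R_{n,y}$.

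**Step 3: The higher layers.** For $k\ge2$, let $p_y(n,e)$ be the probability under $\mu$ that a job of type $y$ reaches $n\in\mathcal N_k$ and uses $e$ there. These numbers do not depend on time, and they sum to at most one within a layer.

Condition on the past and on the type. By hypothesis, the event defining $p_y(n,e)$ is independent of $\bar f_n(j)-f_n(j,e)$. The contribution of layer $k$ in (12) is therefore at most
$$\sum_y\sum_{n\in\mathcal N_k}\sum_ep_y(n,e)\,\tilde R_{n,y}\le\sum_y\max\Big\{0,\ \max_{n\in\mathcal N_k}\tilde R_{n,y}\Big\}.$$

Each of the $K-1$ layers is thus bounded by a sum over at most $G$ agents with disjoint job sets. Add the exploration cost $\lambda F\Gamma$ and apply Lemma 4.1 with $D=G\ln(HW)$. This proves the bound for every stopping time $S\le T$, so Appendix A.4 applies without change. ∎
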